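\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hf}{\hat f}
\newcommand{\hb}{\hat\beta}
\newcommand{\bs}{\bar\sigma}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Reg}{\mathrm{Regret}}
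\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of Horizon-Free and Instance-Dependent Regret\\
for Weighted Value-Targeted Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For reinforcement learning with general function approximation, Huang, Zhong, Wang and Yang gave a \emph{horizon-free} and \emph{instance-dependent} regret bound for their algorithm UCRL-WVTR. We give a short, self-contained proof of this bound, for the same algorithm and parameters, with no recursion over higher moments. The proof rests on (i) a geometrically weighted maximum, which treats all levels of the moment estimator in one inequality; (ii) a quadratic potential, which bounds both the regret and the total variance; and (iii) a normalized martingale, which gives the confidence bound without peeling. The conclusion is slightly stronger than the original one, since it involves the variance of the optimal value function but not the variances of its powers. The proof also shows that two regressions can replace the logarithmically many that the algorithm maintains.
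\end{abstract}

\section{Introduction}
\label{sec:intro}

In episodic Reinforcement Learning (RL) with a time-homogeneous transition kernel and total reward at most $1$, the regret need not grow polynomially with the planning horizon $H$. Bounds with only polylogarithmic dependence on $H$ are called \emph{horizon-free}. They were obtained first for tabular and linear mixture Markov Decision Processes (MDPs) \citep{zhang2021reinforcement,zhang2021improved,zhou2022computationally}. \citet{huang2023} extended them to general function approximation. The regret of their algorithm UCRL-WVTR is also \emph{instance-dependent}: it is small when the optimal value is small or has little variance along the observed trajectories.

Their analysis is long. The algorithm regresses on the powers $V,V^2,V^4,\dots$ of its value estimates, and each level supplies the weights for the level below. The proof follows this hierarchy. It bounds the variances and martingale sums of each level by those of the next, and then solves the resulting recursions. We ask:
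\begin{center}
\emph{Can UCRL-WVTR be analyzed without a higher-order expansion of the MDP?}
\end{center}

It can. We prove the regret bound $\tilde O(\sqrt{d\log N\cdot\cQ}+d\log N)$, where $d$ is the generalized Eluder dimension, $N$ is the covering number, and $\cQ$ is never larger than the instance-dependent quantity $\cQ^*$ of \citet{huang2023}. Markov's and Ville's inequalities are the only tail bounds we quote. The simplification has three parts.
\begin{itemize}
\item \textbf{One inequality for all levels.} Let $R_m$ be the sum of bonuses at level $m$. Raising a $[0,1]$-valued variable to the power $2^m$ multiplies its standard deviation by at most $2^m$. We therefore look only at the level that maximizes $2^{-m}R_m$. This gives a quadratic inequality in which only the variance at level $0$ appears.
\item \textbf{One lemma for regret and variance.} The potential $3-x-x^2$ gives a product that telescopes along each episode. Its linear term controls the initial value and its quadratic term controls the total variance. The resulting lemma holds for all sets of episodes at once, so no trajectory has to be stopped.
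\item \textbf{Concentration without peeling.} We divide each regression noise increment by the accumulated squared norm. The new martingale has deterministic bounds on its increments and its variance, and summation by parts undoes the division.
\end{itemize}

\paragraph{Road Map}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the algorithm, the theorem and the four statements from which it follows. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:compare} compares our argument with earlier ones, and Appendices~\ref{app:wls}--\ref{app:missing} give all proofs in full.

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. There are $K$ episodes and $T=KH$ steps. The symbol $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log(2T/\delta)$.

\section{Related Work}
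\label{sec:related}

\paragraph{Horizon-Free Regret in RL}
\citet{jiang2018open} asked whether a long horizon forces a polynomial cost in samples, and \citet{wang2020long} showed that in tabular MDPs it does not. The recursion over $2^m$-th moments is due to \citet{zhang2021reinforcement}. It was carried to linear mixture MDPs by \citet{zhang2021improved} and by \citet{zhou2022computationally}, whose moment estimator UCRL-WVTR generalizes. For tabular MDPs, \citet{zhou2026} recently obtained an optimal leading term with no dependence on $H$ at all.

\paragraph{Instance-Dependent Regret in RL}
Variance-dependent bounds are known for tabular MDPs \citep{zanette2019tighter,zhou2023sharp}, linear mixture MDPs \citep{zhao2023variance} and linear MDPs \citep{zhao2026}. The technique closest to ours is the inequality $\mathrm{Var}(X^2)\le4\|X\|_\infty^2\mathrm{Var}(X)$ \citep[Lemma~30]{chen2021implicit}. Combined with Freedman's inequality, it is an established way to bound a total variance in terms of itself; see also \citet{zhou2023sharp,foster2024behavior,zhao2026}. Our use of powers builds on this idea.

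\paragraph{RL with General Function Approximation}
Value-targeted regression was introduced by \citet{ayoub2020model}, who analyzed it through the Eluder dimension of \citet{russo2013eluder}. The weighted form of that dimension is from \citet{agarwal2023vo}. After \citet{huang2023}, \citet{wang2024minimalist} obtained horizon-free and second-order bounds for a simpler algorithm, based on maximum likelihood and optimistic planning over a version space. Their bounds use an Eluder dimension of Hellinger distances and a bracketing number of the kernels, and do not apply to UCRL-WVTR.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{MDPs with General Function Approximation}
An MDP has states $\cS$, actions $\cA$, horizon $H$, an unknown kernel $\PP$, and known deterministic rewards $r_h\ge0$ whose sum along any trajectory is at most $1$. For $V:\cS\to[0,1]$, let $[\PP V](s,a)$ and $[\VV V](s,a)$ be the mean and variance of $V(s')$ for $s'\sim\PP(\cdot|s,a)$. The value functions $V^\pi_h$ of a deterministic policy and the optimal value functions $V^*_h$ take values in $[0,1]$, vanish for $h=H+1$, and satisfy
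\begin{equation}
\label{eq:bellman}
V_h^\pi(s)=(r_h+\PP V^\pi_{h+1})(s,\pi_h(s)),\qquad
V_h^*(s)=\max_a\,(r_h+\PP V^*_{h+1})(s,a).
\end{equation}
In episode $k$ the agent plays $\pi^k$ from an initial state $s_1^k$, which may depend on the past. We set
\[
\Reg(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].
\]

\begin{assumption}[Realizability]
\label{ass:real}
The agent knows a class $\cF$ of $[0,1]$-valued functions of triples $z=(s,a,V)$, with $V:\cS\to[0,1]$, that contains $f_*(s,a,V):=[\PP V](s,a)$.
\end{assumption}

This covers the class induced by any family of transition kernels containing $\PP$, which is the setting of \citet{huang2023}. Let $\cN_\cF(\epsilon)$ be the $\epsilon$-covering number of $\cF$ in the supremum norm. As usual, we take measurability and the existence of the optimizers in the algorithm for granted.

\paragraph{Generalized Eluder Dimension}
A dataset $D$ is a finite list of pairs $(z,\sigma)$ with $\sigma>0$. Write $\|g\|_D^2=\sum_{(z,\sigma)\in D}g(z)^2/\sigma^2$.

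\begin{definition}[\citealp{agarwal2023vo}]
\label{def:eluder}
For $\lambda>0$, the uncertainty and the generalized Eluder dimension are
\[
\cD^2(z;D)=\sup_{g\in\cF-\cF}\frac{g(z)^2}{\lambda+\|g\|_D^2},\qquad
\dim_\cF(\smin,T)=\sup\sum_{t=1}^T\min\Big\{1,\frac{\cD^2(z_t;D_{t-1})}{\sigma_t^2}\Big\}.
\]
The last supremum is over all sequences $(z_t,\sigma_t)_{t\in[T]}$ with $\sigma_t\ge\smin$, and $D_t$ lists the first $t$ pairs.
\end{definition}

Note that $\cD(z;D)\le1/\sqrt\lambda$, and that adding data cannot increase $\cD(z;D)$.

\section{Main Results}
\label{sec:main}

\subsection{Algorithm Description}

Algorithm~\ref{alg} is UCRL-WVTR with its moment estimator written inline. Level $m$ regresses on the $2^m$-th power of the value estimate. For $0\le m\le M$ we abbreviate its input, target, true variance and clipped bonus by
\begin{align*}
z_{k,h,m}&=(s_h^k,a_h^k,V_{k,h+1}^{2^m}),&
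y_{k,h,m}&=V_{k,h+1}^{2^m}(s_{h+1}^k),\\
v_{k,h,m}&=[\VV V_{k,h+1}^{2^m}](s_h^k,a_h^k),&
b_{k,h,m}&=\min\{1,\hb_k\cD(z_{k,h,m};D_{k,m})\}.
\end{align*}
Here $D_{k,h,m}$ lists the level-$m$ pairs $(z,\bs)$ up to and including step $h$ of episode $k$. The dataset $D_{k,m}=D_{k,0,m}$ lists those from the first $k-1$ episodes.

\begin{algorithm}[ht]
\caption{UCRL-WVTR \citep{huang2023}}
\label{alg}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE For $0\le m\le M$, choose $\hf_{k,m}\in\argmin_{f\in\cF}\sum_{i<k}\sum_{h}(f(z_{i,h,m})-y_{i,h,m})^2/\bs_{i,h,m}^2$
\STATE $V_{k,H+1}\gets0$
\FOR{$h=H,\dots,1$}
\STATE $Q_{k,h}(s,a)\gets\min\{1,\ r_h(s,a)+\hf_{k,0}(s,a,V_{k,h+1})+\hb_k\cD(s,a,V_{k,h+1};D_{k,0})\}$
\STATE $V_{k,h}(s)\gets\max_aQ_{k,h}(s,a)$, \ $\pi_h^k(s)\gets\argmax_aQ_{k,h}(s,a)$
\ENDFOR
\STATE Observe $s_1^k$
\FOR{$h=1,\dots,H$}
\STATE Play $a_h^k=\pi_h^k(s_h^k)$ and observe $s_{h+1}^k$
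\FOR{$m=0,\dots,M-1$}
\STATE $\bar v_{k,h,m}\gets\hf_{k,m+1}(z_{k,h,m+1})-\hf_{k,m}(z_{k,h,m})^2$
\STATE $E_{k,h,m}\gets\min\{1,2b_{k,h,m+1}\}+b_{k,h,m}$
\STATE $\bs_{k,h,m}^2\gets\max\{\bar v_{k,h,m}+E_{k,h,m},\ \smin^2,\ \gamma^2\cD(z_{k,h,m};D_{k,h-1,m})\}$
\ENDFOR
\STATE $\bs_{k,h,M}^2\gets\max\{1,\ \smin^2,\ \gamma^2\cD(z_{k,h,M};D_{k,h-1,M})\}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Two points in the original pseudocode need a comment. First, it sets $\hf_{1,m}=0$, while its analysis applies Definition~\ref{def:eluder} to $\hf_{1,m}-f_*$ and so treats $\hf_{1,m}$ as a member of $\cF$. We make this requirement explicit and allow any member, including $0$ when $0\in\cF$. Second, the factor $2$ in $E_{k,h,m}$ is at level $m+1$ in the original pseudocode and at level $m$ in the original proof. We cover both versions, because we use only
\begin{equation}
\label{eq:E}
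b_{k,h,m}+b_{k,h,m+1}\le E_{k,h,m}\le2(b_{k,h,m}+b_{k,h,m+1}).
\end{equation}
\end{remark}

\subsection{Regret Bound}

Fix $\delta\in(0,1)$. Let $d\ge1$ and $N\ge2$ be $\dim_\cF(\smin,T)$ and $\cN_\cF(\epsilon)$, or any upper bounds on them. Throughout, the parameters are those of \citet{huang2023}:
\begin{equation}
\label{eq:params}
\begin{gathered}
M=\lceil\log_2(3T)\rceil,\quad\lambda=\log N,\quad\gamma^2=\sqrt\lambda,\quad
\smin^2=\frac{\sqrt{d\lambda}}{T},\quad\epsilon=\frac{\lambda\smin^2}{T},\\
\hb_k=3\sqrt{\iota_k}+2\iota_k/\gamma^2+\sqrt\lambda+\sqrt{6kH\epsilon/\smin^2},\\
\iota_k=16\log\frac{2Nk^2H^2(\log(kH/\smin^2)+2)(\log(1/\smin^2)+2)}{\delta}.
\end{gathered}
\end{equation}
The instance enters through
\[
Q_m=\sum_{k=1}^K\sum_{h=1}^H[\VV(V_{h+1}^*)^{2^m}](s_h^k,a_h^k),\qquad
V_{\rm tot}=\sum_{k=1}^KV_1^*(s_1^k).
\]

\begin{theorem}[Regret]
\label{thm:main}
Let $\cQ=\min\{Q_0,V_{\rm tot}\}$ and $\ell=\log(2KH/\delta)$. Under Assumption~\ref{ass:real}, with probability at least $1-(M+5)\delta$, Algorithm~\ref{alg} satisfies
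\[
\Reg(K)=O\Big(\ell\sqrt{d\log N}\cdot\sqrt{\cQ}+\ell^2\,d\log N\Big).
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:main} derives this from the statements in Section~\ref{sec:sketch}.
\end{proof}

\paragraph{The Quantity $\cQ$}
The main theorem of \citet[Section~4.3]{huang2023} is the bound $\tilde O(\sqrt{d\log N\cdot\cQ^*}+d\log N)$ with probability at least $1-4(M+1)\delta$, where $\cQ^*=\min\{\max_{0\le m\le M}Q_m,V_{\rm tot}\}$. Since $\cQ\le\cQ^*$ and $M+5\le4(M+1)$, Theorem~\ref{thm:main} implies it.

The proof also shows that the higher levels can be dropped.

\begin{corollary}[Two regressions suffice]
\label{cor:two}
Theorem~\ref{thm:main} remains true if Algorithm~\ref{alg} is run with $M=1$ and with its top-level weight replaced by
$\bs_{k,h,1}^2=\max\{4\bs_{k,h,0}^2,\ \gamma^2\cD(z_{k,h,1};D_{k,h-1,1})\}$.
\end{corollary}
\begin{proof}
The two changes needed are given in Appendix~\ref{app:two}.
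\end{proof}

\subsection{Proof Sketch}
\label{sec:sketch}

If $\smin>1$, then $\Reg(K)\le T<\sqrt{d\lambda}$ and there is nothing to prove. So assume $\smin\le1$. Put
\[
L=\log(2N/\delta)\ge\lambda,\qquad\alpha=256L^2/\lambda,\qquad C=e\,\hb_K^2d.
\]
Then $\hb_k$ is nondecreasing in $k$, and $16L\le\iota_k=O(\lambda+\ell)$. Hence
\begin{equation}
\label{eq:beta}
\hb_k^2/4\ge\big(6\sqrt L+16L/\sqrt\lambda\big)^2\ge\alpha+13\lambda,
\qquad C=O(\ell^2d\lambda).
\end{equation}

\paragraph{Concentration of the Estimated Model}
The first statement says that weighted least squares is accurate for as long as the weights dominate the variances.

\begin{theorem}
\label{thm:wls}
Let $(\cG_t)$ be a filtration. Let $z_t,\sigma_t$ be $\cG_{t-1}$-measurable, and let $y_t\in[0,1]$ be $\cG_t$-measurable, with mean $f_*(z_t)$ and variance $v_t$ given $\cG_{t-1}$. Write $D_t=(z_i,\sigma_i)_{i\le t}$, and suppose that $\sigma_t^2\ge\max\{\smin^2,\sqrt\lambda\,\cD(z_t;D_{t-1})\}$. With probability at least $1-\delta$, the following holds for all $0\le t\le T$. If $v_i\le\sigma_i^2$ for all $i\le t$, then every minimizer $\hf\in\cF$ of $J_t(f)=\sum_{i\le t}(f(z_i)-y_i)^2/\sigma_i^2$ satisfies
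\[
\|\hf-f_*\|_{D_t}^2\le\alpha+12\lambda.
\]
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:wls}.
\end{proof}

Apply the theorem at each level $m$, with $t=(k-1)H+h$ and with $\cG_{t-1}$ the history up to and including $(s_h^k,a_h^k)$. This is allowed because $\bs_{k,h,m}$ does not depend on $s_{h+1}^k$. Let $\cE$ be the intersection of these $M+1$ events.

\begin{lemma}[Optimism and weights]
\label{lem:opt}
On $\cE$, for all $k,h$ and all $m<M$, we have $V_{k,h}\ge V_h^*$ and
\begin{align}
V_{k,h}(s_h^k)&\le(r_h+\PP V_{k,h+1})(s_h^k,a_h^k)+2b_{k,h,0},\label{eq:residual}\\
\bs_{k,h,m}^2&\le v_{k,h,m}+\smin^2+3(b_{k,h,m}+b_{k,h,m+1}).\label{eq:weights}
\end{align}
\end{lemma}

\paragraph{One Inequality for All Levels}
We keep the episodes in which no level gains much information:
\[
u_{k,h,m}=\frac{\cD^2(z_{k,h,m};D_{k,h-1,m})}{\bs_{k,h,m}^2},\qquad
\cK=\Big\{k\in[K]:\sum_{h=1}^Hu_{k,h,m}\le1\text{ for all }0\le m\le M\Big\}.
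\]
Write $\sum_\cK$ for $\sum_{k\in\cK}\sum_{h=1}^H$, and set
\[
S=\sum_\cK v_{k,h,0},\qquad R_m=\sum_\cK b_{k,h,m},\qquad
\rho=\max_{0\le m\le M}2^{-m}R_m .
\]

\begin{lemma}[Bonuses]
\label{lem:bonus}
We have $K-|\cK|\le(M+1)d$. On $\cE$,
\[
\rho^2\le C\,(S+T\smin^2+9\rho).
\]
\end{lemma}

\paragraph{One Lemma for Regret and Variance}
It remains to bound the regret and $S$ in terms of $\rho$. The next lemma does both.

\begin{lemma}[Value and total variance]
\label{lem:potential}
For each $k$, let $W_{k,1},\dots,W_{k,H}:\cS\to[0,1]$ be determined by the first $k-1$ episodes, and let $W_{k,H+1}=0$. Put $c_{k,h}=\big(W_{k,h}(s_h^k)-[\PP W_{k,h+1}](s_h^k,a_h^k)\big)_+$. With probability at least $1-\delta$, simultaneously for all $\cJ\subseteq[K]$,
\[
\sum_{k\in\cJ}\Big(W_{k,1}(s_1^k)+\sum_{h=1}^H[\VV W_{k,h+1}](s_h^k,a_h^k)\Big)
\le9\sum_{k\in\cJ}\sum_{h=1}^Hc_{k,h}+3(K-|\cJ|)\log K+3\log\frac e\delta .
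\]
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:missing}. Up to constants and lower-order terms, the choice $W=V_k-V^{\pi^k}$ bounds the regret by $\rho$. The choices $W=V_k-V^*$ and $W=V_k$ bound $S$ by $\cQ+\rho$. Lemma~\ref{lem:bonus} then becomes a quadratic inequality for $\rho$.

\section{Conclusion}
\label{sec:conclusion}

The regret bound of UCRL-WVTR follows from a confidence bound, a potential argument and one quadratic inequality. The higher moments matter only through the Lipschitz constant of $x\mapsto x^{2^m}$. For this reason they can be removed from the analysis, from the final bound and, beyond the second moment, from the algorithm.

\appendix

\section{Comparisons with Previous Work}
\label{app:compare}

The regret analysis of \citet{huang2023} has thirteen lemmas, in addition to a concentration theorem and auxiliary results. It tracks eight sequences indexed by the level, and applies the recursion lemma of \citet{zhang2021reinforcement} four times. It also uses a version of Freedman's inequality that is peeled over both variance and range. Our proof has three lemmas and a concentration theorem. It tracks the two numbers $\rho$ and $S$, and needs neither of those tools.

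We keep several elementary steps from their proof, which in turn follows \citet{zhou2022computationally}. These are the truncation of the noise and the induction that removes it, the proof of optimism, the count of exceptional episodes, and the comparison of the uncertainty at the start of an episode with its current value. All are proved again below. The normalization in Appendix~\ref{app:wls} is borrowed from the classical proof of the martingale strong law by Kronecker's lemma \citep[Chapter~12]{williams1991}.

The self-bounding method discussed in Section~\ref{sec:related} would already shorten the total variance estimates of \citet{huang2023}. By itself it leaves the chain from $R_m$ to $R_{m+1}$, which the algorithm creates, as well as the stopped trajectories and the separate martingale terms in the regret. Lemma~\ref{lem:bonus} removes the first of these, and Lemma~\ref{lem:potential} removes the other two. Uniformity over sets of episodes costs a factor $\log K$ on the lower-order term $(M+1)d$, which is absorbed in $\ell^2d\log N$.

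Finally, the original proof bounds the variance of $V^{2^m}$ by twice the variances of $(V^*)^{2^m}$ and $(V-V^*)^{2^m}$, appealing to the inequality for the variance of a sum. That justification applies only when $m=0$, which is the only case we need.

\section{Proof of Theorem~\ref{thm:wls}}
\label{app:wls}

We use Ville's inequality \citep{ville1939}: a nonnegative supermartingale with initial value $x_0$ ever reaches $x>0$ with probability at most $x_0/x$.

\begin{proof}[Proof of Theorem~\ref{thm:wls}]
Choose a member of $\cF$ from each ball of a minimal $\epsilon$-cover. This gives a $2\epsilon$-net inside $\cF$ of size at most $N$. Fix $f$ in the net, let $g=f-f_*$, and define
\[
X_t=\frac{g(z_t)\,(y_t-f_*(z_t))}{\sigma_t^2}\,\mathbf 1\{v_t\le\sigma_t^2\},\qquad
A_t=\alpha+\|g\|_{D_t}^2,\qquad
Z_t=\sum_{i\le t}\frac{X_i}{A_i}.
\]
The sequence $A_t$ is nondecreasing, and both $A_t$ and the indicator are $\cG_{t-1}$-measurable. Since $\alpha\ge\lambda$, Definition~\ref{def:eluder} gives $|g(z_t)|\le\cD(z_t;D_{t-1})\sqrt{A_t}\le\sigma_t^2\sqrt{A_t/\lambda}$. Therefore
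\[
\EE[X_t|\cG_{t-1}]=0,\qquad|X_t|\le\sqrt{A_t/\lambda},\qquad
\EE[X_t^2|\cG_{t-1}]\le A_t-A_{t-1}.
\]
Let $\theta=\sqrt{\alpha\lambda}=16L$, so that $|\theta X_t/A_t|\le\sqrt{\alpha/A_t}\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\EE\big[e^{\pm\theta X_t/A_t}\big|\cG_{t-1}\big]
\le1+\theta^2\,\frac{A_t-A_{t-1}}{A_t^2}
\le\exp\Big(\frac{\theta^2}{A_{t-1}}-\frac{\theta^2}{A_t}\Big).
\]
Thus $\exp(\pm\theta Z_t+\theta^2/A_t)$ are supermartingales with initial value $e^\lambda\le e^L$. Each reaches $e^{2L}$ with probability at most $e^{-L}=\delta/(2N)$. So with probability at least $1-\delta$, we have $|Z_t|\le2L/\theta=1/8$ for all $t$ and all $f$ in the net. On this event, summation by parts gives
\begin{equation}
\label{eq:abel}
\sum_{i\le t}X_i=A_tZ_t-\sum_{i\le t}(A_i-A_{i-1})Z_{i-1}\le\frac{A_t}4 .
\end{equation}

Now suppose that $v_i\le\sigma_i^2$ for all $i\le t$, and take $f$ in the net with $\|f-\hf\|_\infty\le2\epsilon$. All functions and targets lie in $[0,1]$. Hence replacing $\hf$ by $f$ changes each of $J_t(\cdot)$ and $\|\cdot-f_*\|_{D_t}^2$ by at most $4\epsilon T/\smin^2=4\lambda$. By $J_t(\hf)\le J_t(f_*)$ and \eqref{eq:abel},
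\[
4\lambda\ge J_t(f)-J_t(f_*)=\|g\|_{D_t}^2-2\sum_{i\le t}X_i\ge\tfrac12\big(\|g\|_{D_t}^2-\alpha\big).
\]
So $\|g\|_{D_t}^2\le\alpha+8\lambda$, and $\|\hf-f_*\|_{D_t}^2\le\alpha+12\lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{High probability events.}
Let $Y_k\in[0,1]$ be the total reward in episode $k$. Given the history up to $s_1^k$, its mean is at most $V_1^*(s_1^k)$. Since $e^y\le1+2y$ on $[0,1]$, successive conditioning gives $\EE\exp(\sum_kY_k-2V_{\rm tot})\le1$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}
\label{eq:reward}
\sum_{k=1}^KY_k\le2V_{\rm tot}+\log(1/\delta).
\end{equation}
We work on the intersection of this event, $\cE$, and the events of Lemma~\ref{lem:potential} for the three choices
\[
W_{k,h}=(V_{k,h}-V_h^{\pi^k})_+,\qquad W_{k,h}=(V_{k,h}-V_h^*)_+,\qquad W_{k,h}=V_{k,h}.
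\]
The intersection has probability at least $1-(M+5)\delta$.

\medskip\noindent\emph{Regret analysis.}
By Lemma~\ref{lem:opt}, $V_{k,h}\ge V_h^*\ge V_h^{\pi^k}$, so the positive parts in the definitions of $W$ can be dropped. By \eqref{eq:residual} and \eqref{eq:bellman}, we have $c_{k,h}\le2b_{k,h,0}$ for the first two choices, and $c_{k,h}\le r_h(s_h^k,a_h^k)+2b_{k,h,0}$ for the third. Take $\cJ=\cK$ in Lemma~\ref{lem:potential}. Then $\sum_\cK b_{k,h,0}=R_0\le\rho$, and by Lemma~\ref{lem:bonus} the two logarithmic terms add up to at most
\[
\Lambda:=3(M+1)d\log(eK)+3\log(e/\delta).
\]
The first choice bounds the regret of the episodes in $\cK$ by $18\rho+\Lambda$. At most $\Lambda$ episodes lie outside $\cK$, and each has regret at most $1$. Thus
\begin{equation}
\label{eq:regret}
\Reg(K)\le18\rho+2\Lambda.
\end{equation}
The second choice, with $\mathrm{Var}(X+X')\le2\mathrm{Var}(X)+2\mathrm{Var}(X')$, gives $S\le2Q_0+36\rho+2\Lambda$. The third choice, with \eqref{eq:reward}, gives $S\le9\sum_kY_k+18\rho+\Lambda\le18V_{\rm tot}+18\rho+4\Lambda$. Together,
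\[
S\le18\cQ+36\rho+4\Lambda.
\]
Substitute this into Lemma~\ref{lem:bonus}, and use $T\smin^2=\sqrt{d\lambda}\le C$:
\[
\rho^2\le45C\rho+C(18\cQ+4\Lambda+C).
\]
It follows that
\[
\rho\le45C+\sqrt{C(18\cQ+4\Lambda+C)}\le\sqrt{18C\cQ}+47C+\Lambda .
\]
Since $C$ and $\Lambda$ are both $O(\ell^2d\log N)$, the theorem follows from \eqref{eq:regret}.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:main}}
\label{app:missing}

\subsection{Proof of Lemma~\ref{lem:opt}}

\begin{proof}
We show by induction on $k$ that $v_{k,h,m}\le\bs_{k,h,m}^2$ for all $h$ and $m$. Suppose this holds in all episodes before $k$, which is vacuous for $k=1$. Theorem~\ref{thm:wls} and \eqref{eq:beta} give $\lambda+\|\hf_{k,m}-f_*\|_{D_{k,m}}^2\le\hb_k^2/4$. Hence
\begin{equation}
\label{eq:conf}
|\hf_{k,m}(z)-f_*(z)|\le\tfrac12\hb_k\cD(z;D_{k,m})\qquad\text{for all $z$ and $m$.}
\end{equation}
Fix $h$ and $m<M$, and drop the indices $k,h$. We have $v_m=f_*(z_{m+1})-f_*(z_m)^2$. For $p,q\in[0,1]$, both $|p-q|$ and $|p^2-q^2|$ are at most $\min\{1,2|p-q|\}$. So \eqref{eq:conf} gives $|\bar v_m-v_m|\le b_m+b_{m+1}$. By \eqref{eq:E},
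\begin{equation}
\label{eq:sandwich}
v_m\le\bar v_m+E_m\le v_m+3(b_m+b_{m+1}).
\end{equation}
The left inequality gives $v_m\le\bs_m^2$. At the top level, $v_M\le1\le\bs_M^2$. This completes the induction, so \eqref{eq:conf} and \eqref{eq:sandwich} hold in every episode.

Since $\gamma^2=\sqrt\lambda\le\hb_k$, the two facts after Definition~\ref{def:eluder} give, for all $m\le M$,
\begin{equation}
\label{eq:gamma}
\gamma^2\cD(z_{k,h,m};D_{k,h-1,m})\le b_{k,h,m}.
\end{equation}
Together with the right inequality of \eqref{eq:sandwich}, this proves \eqref{eq:weights}.

Finally, \eqref{eq:conf} with $m=0$ shows that
\[
\min\{1,\ r_h+\PP V_{k,h+1}\}\le Q_{k,h}\le
\min\{1,\ r_h+\PP V_{k,h+1}+2\hb_k\cD(\cdot,\cdot,V_{k,h+1};D_{k,0})\}.
\]
The lower bound and \eqref{eq:bellman} give $V_{k,h}\ge V_h^*$ by backward induction on $h$. The upper bound at $(s_h^k,a_h^k)$ gives \eqref{eq:residual}.
\end{proof}

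\subsection{Proof of Lemma~\ref{lem:bonus}}

\begin{proof}
By Definition~\ref{def:eluder}, $\sum_{k,h}\min\{1,u_{k,h,m}\}\le d$ for each $m$. An episode with $\sum_hu_{k,h,m}>1$ contributes at least $1$ to this sum, so $K-|\cK|\le(M+1)d$. For $k\in\cK$ every $u_{k,h,m}$ is at most $1$, so $\sum_\cK u_{k,h,m}\le d$.

Let $g\in\cF-\cF$. By the definition of $\cD$, adding the pair $(z_{k,h,m},\bs_{k,h,m})$ to $D_{k,h-1,m}$ multiplies $\lambda+\|g\|^2$ by at most $1+u_{k,h,m}$. During an episode $k\in\cK$, this quantity therefore grows by a factor of at most $e$. Taking the supremum over $g$ gives $\cD^2(z;D_{k,m})\le e\,\cD^2(z;D_{k,h-1,m})$, and so $b_{k,h,m}^2\le e\hb_K^2\,u_{k,h,m}\,\bs_{k,h,m}^2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cs}
R_m^2\le C\sum_\cK\bs_{k,h,m}^2 .
\end{equation}

If $X,X'\in[0,1]$ are independent and identically distributed, then
\[
\mathrm{Var}(X^n)=\tfrac12\EE\big[(X^n-(X')^n)^2\big]\le\tfrac12n^2\,\EE\big[(X-X')^2\big]=n^2\,\mathrm{Var}(X).
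\]
Hence $v_{k,h,m}\le4^mv_{k,h,0}$. Now choose $m$ with $R_m=2^m\rho$. If $m=M$, then $\rho\le2^{-M}T\le1/3$, so $\rho^2\le9C\rho$. If $m<M$, then \eqref{eq:cs}, \eqref{eq:weights} and $R_{m+1}\le2^{m+1}\rho$ give
\[
4^m\rho^2\le C\big(4^mS+T\smin^2+3R_m+3R_{m+1}\big)\le C\big(4^mS+T\smin^2+9\cdot2^m\rho\big).
\]
Dividing by $4^m$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:potential}}

\begin{proof}
On $[0,1]$, the function $\psi(x)=3-x-x^2$ is decreasing and $3$-Lipschitz, with values in $[1,3]$. Fix $k$ and let $w_h=W_{k,h}(s_h^k)$. Let $\EE_h$ denote expectation given the history up to $(s_h^k,a_h^k)$, and let $\mu_h,\nu_h$ be the corresponding mean and variance of $w_{h+1}$. Then $c_{k,h}=(w_h-\mu_h)_+$, and
\[
\EE_h\psi(w_{h+1})=\psi(\mu_h)-\nu_h\le\psi(w_h)+3c_{k,h}-\nu_h
\le\psi(w_h)\,(1+3c_{k,h}-\nu_h/3).
\]
Since $1+x\le e^x$, the product
\[
F_k:=\prod_{h=1}^H\frac{\psi(w_{h+1})}{\psi(w_h)}\,e^{\nu_h/3-3c_{k,h}}
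\]
has mean at most $1$ given the first $k-1$ episodes. The ratios telescope to $\psi(0)/\psi(w_1)\ge(1-w_1/3)^{-1}\ge e^{w_1/3}$. Therefore
\begin{equation}
\label{eq:F}
w_1+\sum_{h=1}^H\nu_h\le9\sum_{h=1}^Hc_{k,h}+3\log F_k .
\end{equation}
Successive conditioning gives $\EE\prod_{k=1}^K(F_k+1/K)\le(1+1/K)^K\le e$. By Markov's inequality, this product is at most $e/\delta$ with probability at least $1-\delta$. On that event, every $\cJ\subseteq[K]$ satisfies
\[
K^{-(K-|\cJ|)}\prod_{k\in\cJ}F_k\le\prod_{k=1}^K\Big(F_k+\frac1K\Big)\le\frac e\delta .
\]
Take logarithms, and sum \eqref{eq:F} over $k\in\cJ$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:two}}
\label{app:two}

\begin{proof}
The new weights satisfy the hypothesis of Theorem~\ref{thm:wls}. The top level was treated separately in only two places, which we now check, dropping the indices $k,h$. In Lemma~\ref{lem:opt} we needed $v_M\le\bs_M^2$. This now follows from $v_1\le4v_0\le4\bs_0^2\le\bs_1^2$. In Lemma~\ref{lem:bonus} we considered the case $R_M=2^M\rho$. Now \eqref{eq:weights} and \eqref{eq:gamma} give $\bs_1^2\le4(v_0+\smin^2+3b_0+3b_1)$. So in that case \eqref{eq:cs} yields $4\rho^2=R_1^2\le4C(S+T\smin^2+9\rho)$, as required.
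\end{proof}

\end{document}
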